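# Without Lipschitz smoothness, the last iterate of Adam needs a number of steps exponential in the batch size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iiduka analyzed Adam without Lipschitz smoothness by means of two performance measures, the expected inner products of $\theta_K-\theta$ with the momentum and with the gradient. His last-iterate bounds do not tend to zero, and they decrease as the batch size $b$ grows. We determine how far these bounds can be improved for constant learning rates. Under the original assumptions, no bound that tends to zero is possible. If the noise has a nondegenerate density and $\beta_2\ge 1-1/K$, then the best worst-case bound after $K$ steps has order $\min\{1,e^{\Theta(b)}K^{-1/4}\}$. Hence, precision $\epsilon$ requires $e^{\Theta(b)}\epsilon^{-4}$ steps, and a batch of size $\log K$ can already destroy every last-iterate guarantee. Time averages of the same measures need only $O(b^2\epsilon^{-2})$ steps. The lower bound holds for unmodified Adam, for every $\beta_1$, in dimension twelve, with one fixed additive noise distribution.

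## 1 Introduction

### 1.1 Background

Most nonconvex analyses of Adam [1] assume that the gradient is Lipschitz continuous. Under this assumption, a large batch or a value of $\beta_2$ close to one makes the average squared gradient small [2, 3], although Adam can fail for fixed hyperparameters [4]. Without it, Ahn and Cutkosky [5] and Liu [6] obtained Goldstein-type stationarity for a randomly selected average of the iterates, using clipping or randomly scaled learning rates.

Iiduka [7] studied the unmodified algorithm on losses that are only continuously differentiable. He bounded performance measures derived from a variational inequality, both at a single iterate and on average, and concluded that large batches are advantageous. His subsequent work [8] derives, from a bound on the averaged measure, a number of steps that decreases with the batch size.

### 1.2 Motivation

#### 1.2.1 Performance measure

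Let $\theta_k$ and $m_k$ be the iterate and the momentum of Adam. The last-iterate measures of [7] are
$$\mathcal M_k(\theta):=\mathbb E[m_k^\top(\theta_k-\theta)],\qquad \mathcal G_k(\theta):=\mathbb E[\nabla f(\theta_k)^\top(\theta_k-\theta)].$$
The inequality $\mathcal G_k(\theta)\le\epsilon$ for all $\theta$ in a given set says that the law of $\theta_k$ solves an expected variational inequality in the sense of [9]. It bounds the expected optimality gap when $f$ is convex. In general, it does not imply that the gradient is small.

#### 1.2.2 The question left open

Both bounds in [7, Theorem 3.1] contain the term
$$\frac{D(\theta)}{\beta_1}\Big(\frac{M}{v_*}\Big)^{1/4}\sqrt{\frac{\sigma^2}{b}+G^2}.\tag{1.1}$$
Here $D(\theta)$ bounds $\|\theta_k-\theta\|$, $G$ bounds the gradient, $\sigma^2$ bounds the variance, and $M\ge v_*$ bound the second-moment estimates from above and below. This term depends on neither $k$ nor the learning rate. We ask whether it can be removed, what replaces it, and whether a large batch really helps.

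### 1.3 Our results and contribution

Table 1 summarizes the answers.

**Table 1.** Orders of the measures for learning rate $\alpha$, batch size $b$, fixed $\beta_1$, and $\beta_2\ge1-1/K$.

| Result | Noise | Quantity | Bound |
|---|---|---|---|
| [7, Theorem 3.1] | bounded | last iterate | $O(1)$ |
| Theorem 3.1 | small or absent | last iterate | $\Omega(1)$ |
| Theorem 3.2 | nondegenerate | last iterate | $O(\sqrt b\,\alpha+e^{Cb}/(\alpha\sqrt K))$ |
| Theorem 3.3 | nondegenerate, additive | last iterate | $\Omega(\min\{1,\alpha+e^{cb}/(\alpha\sqrt K)\})$ |
| Theorem 3.2 | nondegenerate | tail average, $\alpha=K^{-1/2}$ | $O(b/\sqrt K)$ |

Our main contribution is the lower bound in Theorem 3.3, which matches Theorem 3.2 simultaneously in $K$ and, up to the constant in the exponent, in $b$. It reverses the dependence on the batch size suggested by (1.1). We know of no earlier lower bound for these last-iterate measures, and of no earlier upper bound that tends to zero in this generality.

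The closest negative results are of a different kind. Toint [10] made deterministic Adam diverge by interpolating prescribed gradients, and cycles of deterministic Adam appear in [11, 12]. Theorem 3.1 uses both ideas, and its additional content is stability under persistent noise. Ou and Wang [13] excluded last-iterate rates for AdaGrad by using noise that depends on time and history, whereas our noise is independent and identically distributed. The Markov chain analysis of variational inequalities in [14] assumes a monotonicity condition, which we do not.

The proofs borrow several classical ideas. The upper bound is a quantitative zero-two law [15, 16] for a time-inhomogeneous adaptive process, obtained by exchanging patterns as in Kesten's ratio limit argument [17]. The lower bound uses transport in a periodic potential [18], the principle that a long cycle of states makes an accurate clock [19], Poisson's equation as in stochastic approximation [20], and a construction from the theory of gradient Young measures [21].

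Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Mathematical preliminaries

### 2.1 Nonconvex optimization

The Euclidean norm on $\mathbb R^d$ is $\|\cdot\|$. Products, quotients, roots, and inequalities of vectors are taken coordinatewise. We use the following model throughout.

- **(S1)** The loss $f\colon\mathbb R^d\to\mathbb R$ is of class $C^1$.
- **(S2)** An oracle returns $\mathsf G_\xi(\theta)$, whose mean is $\nabla f(\theta)$.
- **(S3)** Iteration $k$ uses $g_k:=b^{-1}\sum_{i=1}^b\mathsf G_{\xi_{k,i}}(\theta_k)$, where the $\xi_{k,i}$ are independent copies of $\xi$.

The samples drawn before iteration $k$ generate the $\sigma$-field $\mathcal F_k$.

### 2.2 Adam

**Algorithm 1 (Adam [1]).** Given $\theta_0$, $\alpha>0$, and $\beta_1,\beta_2\in[0,1)$, set $m_{-1}=v_{-1}=0$. For $k\ge0$, compute
$$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,$$
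$$\hat m_k=\frac{m_k}{1-\beta_1^{k+1}},\qquad \hat v_k=\frac{v_k}{1-\beta_2^{k+1}},\qquad u_k=\frac{\hat m_k}{\sqrt{\hat v_k}},\qquad\theta_{k+1}=\theta_k-\alpha u_k.$$

We write
$$w_k:=\frac{1-\beta_2}{1-\beta_2^{k+1}},\qquad D_k(\theta):=\max_{|j-k|\le1}\big(\mathbb E\|\theta_j-\theta\|^4\big)^{1/4}.$$
If $\beta_2\ge1-1/K$, then $w_K\le2/K$ (Lemma A.1). The boundedness conditions of [7] amount to the following.

- **(A1)** $\|\mathsf G_\xi(\theta)\|\le B$ almost surely.
- **(A2)** $\|\theta_k-\theta\|\le D(\theta)$ almost surely for all $k$.

Condition (A2) implies $D_k(\theta)\le D(\theta)$. We call the noise *nondegenerate* if there are $J\ge1$, $\delta,r>0$, and $\rho\in(0,\infty]$ with the following properties.

- **(N1)** $\mathsf G_\xi(\theta)$ has a density $p_\theta$ with Fisher information $\mathcal I(p_\theta):=4\int\|\nabla\sqrt{p_\theta}\|^2\le J$.
- **(N2)** For each $\theta$, there is a cube $\bar g+[-r,r]^d$ on which $p_{\theta'}\ge\delta$ whenever $\|\theta'-\theta\|\le\rho$.

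Conditions (A1), (N1), and (N2) are needed only on a set that contains the iterates. They impose no smoothness on $f$. For example, suppose that (A2) holds and that the noise is additive and bounded, with a continuous density of finite Fisher information. Then (N2) holds for some $\rho>0$, because $\nabla f$ is uniformly continuous on balls.

## 3 Analysis of the Last Iterate of Adam

### 3.1 No vanishing bound under the original assumptions

The following is an example with small or absent noise (see Appendix A.2 for the proof).

**Theorem 3.1.** *For each $\beta_1\in[0,1)$, there are $r_1,\alpha_1,G_1,c>0$ and $\bar\beta_2<1$ with the following property. For each $\alpha\le\alpha_1$, there are a $C^\infty$ loss $f\ge0$ on $\mathbb R^2$ with $\|\nabla f\|\le G_1$ and a periodic sequence $\theta_k^\star\in\{\pm1\}^2$ of zeros of $f$ such that the following holds. If $\theta_0=0$, $\beta_2\ge\bar\beta_2$, and $\|g_j-\nabla f(\theta_j)\|\le r_1$ for all $j\le k$, then $\|\theta_{k+1}\|\le1$, $\hat v_k\ge1/4$, and*
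$$m_k^\top(\theta_k-\theta_k^\star)\ge c,\qquad\nabla f(\theta_k)^\top(\theta_k-\theta_k^\star)\ge c.$$

With exact gradients, or any oracle whose noise is at most $r_1$, this example satisfies every assumption of [7, Theorem 3.1]. Both measures have limit superior at least $c$ at a global minimizer, however small $\alpha$ is. Thus, removing (1.1) requires a further assumption.

### 3.2 Upper bound under nondegenerate noise

Nondegeneracy is sufficient (see Appendix A.3 for the proof).

**Theorem 3.2.** *Suppose that (A1), (N1), and (N2) hold. There is a constant $C$, depending only on $d,\beta_1,B,J,\delta,r$, such that, if $\alpha\le\rho/(C\sqrt b)$, then for all $\beta_2\in[0,1)$, $k\ge1$, and $\theta\in\mathbb R^d$,*
$$|\mathcal M_k(\theta)|+|\mathcal G_k(\theta)|\le C\sqrt b\,\alpha+e^{Cb}\,\frac{D_k(\theta)^2\sqrt{w_k}}{\alpha}.$$
*Moreover, the averages of $\mathcal M_l(\theta)$ and $\mathcal G_l(\theta)$ over $k-\lfloor1/(4w_k)\rfloor\le l\le k$ are at most $C\sqrt b(\alpha+D^2w_k/\alpha)+CbD\sqrt{w_k}$, where $D$ is the largest $D_l(\theta)$ in this range.*

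The theorem needs neither a lower bound $v_*$ nor monotonicity of $\hat v_k$. It also gives a rigorous benefit of taking $\beta_2$ close to one, since $w_k\le1/(k+1)+1-\beta_2$.

### 3.3 Matching lower bound and the cost of a large batch

The exponential factor cannot be avoided (see Appendix A.4 for the proof).

**Theorem 3.3.** *For each $\beta_1\in[0,1)$, there are $G,D,K_0,c>0$ and a bounded mean-zero random vector $\xi$ in $\mathbb R^{12}$ such that the following hold.*

*(i) For every $f$ with $\|\nabla f\|\le G$, the oracle $\nabla f(\theta)+\xi$ satisfies (A1), (N1), and (N2), with constants independent of $f$ and with $\rho=\infty$.*

*(ii) For all $K\ge K_0$, $b\ge1$, $\alpha\in(0,1]$, and $\beta_2\in[1-1/K,1)$, there are a $C^\infty$ loss $f$ with $\|\nabla f\|\le G$, an initial point, and a global minimizer $\theta^\star$ such that Adam with this oracle satisfies $D_K(\theta^\star)\le D$ and*
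$$\min\{\mathcal M_K(\theta^\star),\mathcal G_K(\theta^\star)\}\ge c\min\Big\{1,\ \alpha+\frac{e^{cb}}{\alpha\sqrt K}\Big\}.$$

As usual in a worst-case bound, the loss depends on the horizon and on the parameters of the algorithm. So does the Lipschitz constant of its gradient, which the bounds of [7] do not involve. The example satisfies the moment form of (A2) used in Theorem 3.2; we do not claim the almost sure form with a uniform constant.

The idea behind the exponential term is as follows. The loss carries the iterates around a long closed curve inside the unit ball, at one lattice site per step. Noise disturbs this rhythm with probability $e^{-\Omega(b)}$ per step, so the position after $K$ steps is uncertain by only $e^{-\Omega(b)}\sqrt K$ sites. If the curve has slightly more sites than this, then the mean iterate is still rotating at time $K$, and both measures detect its velocity.

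Fix $\beta_1$. Let $\mathcal E(K,b,\alpha)$ be the supremum of either measure at step $K$ over all instances in $\mathbb R^{12}$ with the constants in Theorem 3.3(i), and all $\theta$ with $D_K(\theta)\le D$.

**Corollary 3.1.** *There are $c,C>0$ such that, for all $K\ge K_0$, $b\ge1$, and $\beta_2\in[1-1/K,1)$,*
$$c\min\{1,e^{cb}K^{-1/4}\}\le\inf_{0<\alpha\le1}\mathcal E(K,b,\alpha)\le C\min\{1,e^{Cb}K^{-1/4}\}.$$

Consequently, a small precision $\epsilon$ requires $e^{\Theta(b)}\epsilon^{-4}$ steps, up to constant factors. The largest batch size that permits a vanishing guarantee has order $\log K$. Theorem 3.3 also shows that $\alpha=K^{-1/2}$, which makes the averages $O(b/\sqrt K)$, gives no vanishing last-iterate guarantee even for $b=1$.

## 4 Conclusion and Future Work

The last-iterate bounds of [7] cannot tend to zero under their own assumptions. With nondegenerate noise they improve to $e^{\Theta(b)}K^{-1/4}$ and no further.

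We have not determined the constant in the exponent or the sharp dependence on $\beta_1$. The matching lower bound covers constant learning rates and $\beta_2\ge1-1/K$. Smaller $\beta_2$, diminishing learning rates, and dimensions below twelve remain to be studied.

## A Appendix

Put $\beta:=\beta_1$ and $\beta':=\beta/(1-\beta)$. Positive constants $c,C$ may change from line to line, but never depend on $k,K,b,\alpha,\beta_2$.

For probability measures, let $\operatorname{Hel}(P,P'):=\|\sqrt{dP}-\sqrt{dP'}\|_2$. The Cauchy–Schwarz inequality gives
$$\Big|\int\phi\,dP-\int\phi\,dP'\Big|\le\operatorname{Hel}(P,P')\big(\|\phi\|_{L^2(P)}+\|\phi\|_{L^2(P')}\big).\tag{A.1}$$
For a coordinatewise map $\Psi$, let
$$\operatorname{dev}(\Psi):=\max_i\sup_{|t|\le B}\big(|\Psi_i(t)-t|+|\Psi_i'(t)-1|\big).$$

### A.1 Lemmas

#### A.1.1 General estimates

**Lemma A.1.** *Adam has the following properties.*

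*(i) The sequence $w_k$ is nonincreasing, $1/w_{k+1}\le1/w_k+1$, and $1/(k+1)\le w_k\le1/(k+1)+1-\beta_2$. The vector $\hat v_k=(1-w_k)\hat v_{k-1}+w_kg_k^2$ is a convex combination of $g_0^2,\dots,g_k^2$ with weights at most $w_k$.*

*(ii) If $\beta_1\le\beta_2$, then $\|u_k\|_\infty\le\sqrt{k+1}$.*

*(iii) We have $m_{k-1}^\top u_{k-1}\ge0$ and*
$$(1-\beta)g_k^\top(\theta_k-\theta)=m_k^\top(\theta_k-\theta)-\beta m_{k-1}^\top(\theta_{k-1}-\theta)+\alpha\beta m_{k-1}^\top u_{k-1}.$$

*(iv) Suppose that $\|g_j\|_\infty\le B$ for all $j$, $w_k\le1/2$, and $\hat v_{k-1}\ge\lambda$ with $\lambda\in(0,1]$. If $\|h/\sqrt{\hat v_{k-1}}-1\|_\infty\le t\le1$, then*
$$hu_k=\beta hu_{k-1}+(1-\beta)\Psi(g_k),$$
*where $\Psi$ is a coordinatewise map determined by $k,h,u_{k-1},\hat v_{k-1}$, and $\operatorname{dev}(\Psi)\le C(t+w_k/\lambda)$.*

*Proof.* Part (i) follows from $1/w_k=\sum_{j\le k}\beta_2^j$ and $w_k=1-\beta_2+\beta_2^{k+1}w_k$. Jensen's inequality gives $\hat m_k^2\le\sum_j\beta^{k-j}g_j^2\le\hat v_k/w_k$, which proves (ii). Part (iii) follows from the recursions for $m_k$ and $\theta_k$.

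For (iv), put $a_k:=(1-\beta)/(1-\beta^{k+1})$. Then $|a_k-(1-\beta)|\le\beta^{k+1}\le Cw_k$ and
$$\sqrt{\hat v_{k-1}}\,u_k=\frac{(1-a_k)\hat m_{k-1}+a_kg_k}{\sqrt{1+w_k(g_k^2/\hat v_{k-1}-1)}}.$$
As a function of $g_k$, the radicand is at least $1/2$ and is within $Cw_k/\lambda$ of $1$ in the $C^1$ norm. This proves the case $t=0$. Multiplication by $h/\sqrt{\hat v_{k-1}}$ gives the general case. ∎

**Lemma A.2.** *If a density $q$ is supported in $[-B,B]^d$, then its image under $\Psi$ satisfies $\operatorname{Hel}(q,\Psi_\#q)\le C(1+\sqrt{\mathcal I(q)})\operatorname{dev}(\Psi)$.*

*Proof.* We may assume that $\operatorname{dev}(\Psi)\le1/2$. Extend each $\Psi_i-\mathrm{id}$ continuously by constants. The maps $\Psi^t:=\mathrm{id}+t(\Psi-\mathrm{id})$, $t\in[0,1]$, are bi-Lipschitz. Their Jacobians are $1+O(\operatorname{dev}\Psi)$ and at least $2^{-d}$. A change of variables shows that the Hellinger distance equals $\|\sqrt q-\sqrt{\det D\Psi}\,\sqrt q\circ\Psi\|_2$. Finally,
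$$\|\sqrt q\circ\Psi-\sqrt q\|_2\le\sqrt d\operatorname{dev}(\Psi)\int_0^1\|(\nabla\sqrt q)\circ\Psi^t\|_2\,dt\le C\sqrt{\mathcal I(q)}\operatorname{dev}(\Psi).\qquad∎$$

#### A.1.2 Comparison of consecutive iterates

In Lemmas A.3–A.5, we assume the hypotheses of Theorem 3.2. Fix $k$ and $\theta$, put $L:=1/w_k$, and suppose that $L\ge C_0b^2$ for a large constant $C_0$. Define
$$j_0:=k-\lfloor L/4\rfloor,\qquad E:=\Big\{\hat v_{j_0-1}\ge\frac1{2bJ}\Big\}\in\mathcal F_{j_0},$$
$$Y_j:=(\theta_j,u_{j-1}),\qquad\Phi_j:=\sum_{i=1}^d\sqrt{\hat v_{j-1,i}}\,(\theta_j-\theta)_i^2.$$

The Cramér–Rao inequality gives $\mathbb E[g_j^2\mid\mathcal F_j]\ge1/(bJ)$. Lemma A.1(i) gives $w_j\le2/L$ for $j\ge j_0-1$. Chebyshev's inequality and $\hat v_j\ge(1-w_j)\hat v_{j-1}$ therefore imply that
$$\mathbb P(E^c)\le\frac{Cb^2}L,\qquad\hat v_j\ge\frac1{8bJ}\ \text{ on }E\quad(j_0-1\le j\le k+1).\tag{A.2}$$

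Let $q_\theta$ be the density of the mini-batch gradient. Convolution does not increase Fisher information, so $\mathcal I(q_\theta)\le b^2J$. In the notation of (N2), we also have
$$q_{\theta'}\ge e^{-Cb}\quad\text{on }\bar g+[-r/2,r/2]^d.\tag{A.3}$$
Indeed, at a point $g$ of this cube, restrict the convolution integral to samples whose partial sums $\sum_{i\le j}(\mathsf G_i-g)$, $j<b$, lie in $[-r/4,r/4]^d$. This gives $q_{\theta'}(g)\ge\delta^b(r/2)^{d(b-1)}$.

**Lemma A.3.** *There is a constant integer $n$ such that, on $E$ and for $j_0\le j\le k-n-1$, the conditional laws of $Y_{j+n}$ and $Y_{j+n+1}$ given $\mathcal F_j$ dominate a common measure of mass $e^{-Cb}$.*

*Proof.* Take $h:=\sqrt{\hat v_{j-1}}$ and let $\bar g$ be the center in (N2) at $\theta_j$. For $j\le i\le j+n$, Lemma A.1(iv) gives
$$hu_i=\beta hu_{i-1}+(1-\beta)\tilde g_i,\qquad\tilde g_i=\Psi_i(g_i),\qquad\operatorname{dev}(\Psi_i)\le Cnb/L.$$
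By (A.2) and the restriction on $\alpha$, these iterates remain within distance $\rho$ of $\theta_j$. For large $C_0$, (A.3) thus shows that each $\tilde g_i$ has conditional density at least $e^{-Cb}$ on $\bar g+[-r/4,r/4]^d$.

The vector $h\theta_i/\alpha-\beta'hu_{i-1}$ decreases by exactly $\tilde g_i$ in step $i$. Hence, for both $n'=n$ and $n'=n+1$, $Y_{j+n'}$ is the same affine function of
$$\Big(\sum_{i=j}^{j+n'-1}\tilde g_i,\ hu_{j+n'-1}\Big).\tag{A.4}$$
It suffices to bound the density of (A.4) from below at all $(n\bar g+S,\bar g+U)$ with $\|S\|_\infty\le1$ and $\|U\|_\infty\le(1-\beta)r/16$.

Set the last $\tilde g_i$ equal to $\bar g+x+y$ and the others equal to $\bar g+x$. The target is reached when
$$n'x+y=S-(n'-n)\bar g,\qquad(1-\beta^{n'})x+(1-\beta)y=U-\beta^{n'}(\hat m_{j-1}-\bar g).$$
Since $\bar g$ and $\hat m_{j-1}$ are bounded, the solution satisfies $\|x\|_\infty+\|y\|_\infty\le r/8$ once $n$ is a large constant. The map from the $\tilde g_i$ to (A.4) is affine with a fixed surjective linear part. Its fiber over the target therefore contains a ball of radius $r/8$ inside the product of the cubes. Integrating over this ball gives density at least $e^{-Cb}$. ∎

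**Lemma A.4.** *Let $j_0\le j\le l\le k$. Consider two histories in $E$, one at time $j$ and one at time $j+1$, with the same value of $Y$. Suppose that their second-moment estimates satisfy $\|\log(\hat v/\hat v')\|_\infty\le Cb/L$. If $\mathbb E_1$ and $\mathbb E_2$ denote expectations over their continuations, then*
$$|\mathbb E_1\Phi_l-\mathbb E_2\Phi_{l+1}|\le\frac{Cb^3}{\sqrt L}\Big((\mathbb E_1\Phi_l^2)^{1/2}+(\mathbb E_2\Phi_{l+1}^2)^{1/2}\Big).$$

*Proof.* We compare the laws of the next $l-j$ values of $u$. By Lemma A.1(iv), these values determine the gradients in each run.

Consider a sequence of values that is possible in both runs. The iterates then coincide. At a given step, let $h,h'$ be the square roots of the current second-moment estimates, and let $g,g'$ be the gradients. Lemma A.1(iv) and (A.2) give $\|g/h-g'/h'\|_\infty\le Cb^{3/2}/L$. Both quotients are $O(\sqrt b)$.

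The increments of $\log\hat v$ in the two runs are
$$\log\big(1+w_i(g^2/h^2-1)\big)\quad\text{and}\quad\log\big(1+w_{i+1}(g'^2/h'^2-1)\big).$$
They differ by at most $Cb(w_i-w_{i+1})+Cb^2/L^2$. Summation shows that $\|\log(h/h')\|_\infty\le Cb^2/L$ throughout.

By Lemmas A.1(iv) and A.2, the two conditional laws of each step are now within Hellinger distance $Cb^3/L$. Integrating the affinity $\int\sqrt{dP\,dP'}$ one step at a time bounds the distance between the path laws by $Cb^3/\sqrt L$.

On paths possible in both runs, $\Phi_l$ and $\Phi_{l+1}$ agree up to a factor $1+O(b^2/L)$. Apply (A.1) to the function equal to $\Phi_l$ on paths possible in the first run and to $\Phi_{l+1}$ elsewhere. ∎

**Lemma A.5.** *For $l\in\{k-1,k\}$, we have $|\mathbb E[1_E(\Phi_l-\Phi_{l+1})]|\le e^{Cb}D_k(\theta)^2/\sqrt L$.*

*Proof.* Let $P_j,P_j'$ be the two conditional laws in Lemma A.3. Let $R_j$ be the multiple of $P_j\wedge P_j'$ whose mass is the nonrandom number $\kappa:=e^{-Cb}$. On $E$, define
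$$A_j:=\frac{dR_j}{dP_j}(Y_{j+n}),\qquad A_j':=\frac{dR_j}{dP_j'}(Y_{j+n+1}).$$
Both variables lie in $[0,1]$ and have conditional mean $\kappa$ given $\mathcal F_j$.

Weighting by $A_j$ and by $A_j'$ gives $Y_{j+n}$ and $Y_{j+n+1}$ the same measure $R_j$. During these steps, $\log\hat v$ changes by $O(b/L)$. Apply Lemma A.4 at each common value of $Y$ and integrate. Since $\|\Phi_l\|_2$ and $\|\Phi_{l+1}\|_2$ are at most $BD_k(\theta)^2$, we obtain
$$|\mathbb E[1_E(A_j\Phi_l-A_j'\Phi_{l+1})]|\le Cb^3D_k(\theta)^2/\sqrt L.$$

Average this inequality over $j=j_0,\ j_0+n+1,\ j_0+2(n+1),\dots$, with $j\le l-n-1$. There are at least $cL$ such indices. Along them, $1_E(A_j-\kappa)$ and $1_E(A_j'-\kappa)$ are bounded martingale differences, so their averages have $L^2$ norm at most $C/\sqrt L$. Hence,
$$\kappa\,|\mathbb E[1_E(\Phi_l-\Phi_{l+1})]|\le Cb^3D_k(\theta)^2/\sqrt L.\qquad∎$$

#### A.1.3 Replacing noise by roughness of the loss

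The next lemma allows us to build into $f$ a source of noise that batching does not reduce.

**Lemma A.6.** *Let $f_0$ be smooth with $\|\nabla f_0\|\le G_0$. Let $\Sigma(\theta)$ be symmetric, continuous outside a closed null set, and uniformly positive definite, with $\Sigma\preceq2H^2I$. Let $Z$ be bounded and rotation invariant, and let $\nu$ have a continuous, compactly supported density $\varphi$. Define the* model run *to be Adam driven by*
$$g_k=\nabla f_0(\theta_k)+1_{\{k\ge2\}}\Sigma(\theta_k)^{1/2}Z_k+\nu_k,\tag{A.5}$$
*with independent copies $Z_k,\nu_k$. Fix $K$, $\beta_2>0$, and $\theta^\star$.*

*There are smooth $f_n\ge f_0$, equal to $f_0$ near $\theta^\star$ and satisfying $\|\nabla f_n\|\le G_0+2H\sup\|Z\|$, with the following property. For Adam driven by $g_k=\nabla f_n(\theta_k)+\nu_k$, the expectation of every bounded measurable function of $(g_0,\dots,g_K)$ converges to its value in the model run.*

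*Proof.* Let $\mathsf q$ be the quantile function of $\|Z\|$. Define $\phi(x):=\int_{\|x\|}^1\mathsf q(t^d)\,dt$ in the unit ball and $\phi:=0$ outside it. At a uniform point of the ball, $\nabla\phi$ has the law of $Z$. Consequently, $\theta\mapsto t\phi(\Sigma(z)^{1/2}(\theta-z)/t)$ is a nonnegative Lipschitz bump on an ellipsoid centered at $z$. Its gradient at a uniform point of that ellipsoid has the law of $\Sigma(z)^{1/2}Z$.

By Vitali's covering theorem, finitely many disjoint ellipsoids of this kind, of diameter at most $1/n$, cover the ball of radius $n$ up to measure $1/n$. We choose them to avoid $\theta^\star$, $\theta_0$, and the possible values $\theta_0+\alpha\{\pm1\}^d$ of $\theta_1$. Mollify the sum of the bumps so finely that it still vanishes near these points and its gradient changes by at most $1/n$ in $L^1$. Add it to $f_0$ to obtain $f_n$. For every continuous, compactly supported $\Gamma$, dominated convergence gives
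$$\int\Gamma(\theta,\nabla f_n(\theta))\,d\theta\to\int\mathbb E\,\Gamma\big(\theta,\nabla f_0(\theta)+\Sigma(\theta)^{1/2}Z\big)\,d\theta.\tag{A.6}$$

The density of $(g_0,\dots,g_K)$ for $f_n$ is $\prod_k\varphi(g_k-\nabla f_n(\theta_k))$. Here $\theta_k$ is a function of the earlier gradients that does not depend on $n$. These densities are uniformly bounded and have a common bounded support.

The map
$$(g_0,\dots,g_K)\mapsto(g_0,\theta_2,\dots,\theta_K,g_K)$$
is a local diffeomorphism on an open set of full measure. Indeed, its Jacobian is triangular, and for $k\ge1$ the derivative $\partial u_{k,i}/\partial g_{k,i}$ vanishes for at most one value of $g_{k,i}$.

For a continuous test function supported in one chart, change variables and apply the product form of (A.6) to $\theta_2,\dots,\theta_K$. The limit is the expectation in the model run. Such test functions span a dense subspace of $L^1$, which completes the proof. ∎

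#### A.1.4 A model run that keeps time

**Constants.** Let $d=12$. We make the following choices in order.

1. Fix a bounded rotation-invariant $Z$ with identity covariance. Its density is the square of a smooth function and is bounded below on a ball of radius $4r_Z$ about the origin.

2. Fix a smooth $1$-periodic function $\psi\ge0$ with $-\psi'(s)=1-s$ for $|s|\le1/4$.

3. The map $\mathsf A(x,z):=(\beta(x+z),\ \beta z-(1-\beta)x)$ on $\mathbb R^2$ has spectral radius $\sqrt\beta$. Fix a norm $\|(x,z)\|_*\ge|x|+|z|$ in which it is a strict contraction. Choose $a>0$ such that $\|(x,z)\|_*<1/4$ whenever $|x|\le2a$ and $|z|\le3a$.

4. Fix a smooth $1$-periodic function $\vartheta$ with values in $[\vartheta_0,\vartheta_1]$. It equals $\vartheta_0$ within distance $a$ of $\mathbb Z$ and $\vartheta_1$ at distance at least $2a$. Here $\vartheta_1$ is large and $\vartheta_0>0$ is small, as required in Lemma A.7. Put $r_0:=\min\{1,r_1,r_Z\vartheta_0/2\}$, with $r_1$ from Theorem 3.1.

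5. Let $G_0$ be an absolute bound for the gradients of the functions $F$ below. Choose $H\ge10$ large enough for (A.9). Put $G:=\max\{3G_1,\,G_0+2H\sup\|Z\|\}$ and $B:=2G+5$.

6. Choose a small $\eta_*\le1/e$. Let $\xi$ be rotation invariant, with $\|\xi\|\le G+5$. Its density is the square of a smooth function and is positive on the closed ball of radius $G+4$. We also require $p_0:=\mathbb P(\|\xi\|>r_0/2)$ to be small.

Let $\nu$ be the mean of $b$ copies of $\xi$. The event $\|\nu\|>r_0$ requires at least $br_0/(2B)$ of these copies to have norm above $r_0/2$. Thus, for small $p_0$ and every $b$,
$$\mathbb P(\|\nu\|>r_0)\le2^bp_0^{br_0/(2B)}\le\eta_*^{16b},\qquad\operatorname{Cov}\nu=\varsigma^2I\quad\text{with }\varsigma\le1.\tag{A.7}$$
The constants $c,C$ in this subsection do not depend on the choices in item 6.

Assume that $K$ is large and $\beta_2\ge1-1/K$. Terms $o(1)$ tend to zero uniformly as $K\to\infty$. Put
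$$\eta:=\max\{\eta_*^b,K^{-1/160}\},\qquad T:=(\log K)^4,\qquad n:=\lceil(\log K)^2\rceil.$$
Until the last part of Lemma A.9, we assume that $\alpha\le K^{-1/5}$.

**The curve.** We use the rescaled variable $x=H\theta/\alpha\in\mathbb C^3\times\mathbb C^3$. Set
$$q:=\big\lceil(\eta\alpha\sqrt K)^{1/2}\big\rceil,\quad Q:=\sqrt{2(1+q^2+q^4)},\quad N:=\lceil2\pi Q/\alpha\rceil,\quad\omega:=\frac{2\pi}N,\quad\varrho:=\frac1{\omega Q},$$
$$\gamma(s):=\varrho\,(\zeta(s),\zeta(s)),\qquad\zeta(s):=(e^{i\omega s},e^{iq\omega s},e^{iq^2\omega s}).$$
The curve has unit speed and period $N$. We have $1/\alpha\le\varrho\le2/\alpha$, $\|\gamma''\|\le\alpha$, and
$$\omega\le\frac1{\eta\sqrt K},\qquad\frac1Q\ge c\min\Big\{1,\frac1{\eta\alpha\sqrt K}\Big\}.\tag{A.8}$$

For $|s|\le N/2$, we have $\|\gamma(s)-\gamma(0)\|\ge\min\{|s|/4,\,2\varrho/q\}$. If $q^2\omega|s|\le\pi$, this follows from the fastest coordinates. Otherwise, use the coordinate $j\in\{0,1\}$ with $q^j\omega|s|\le\pi<q^{j+1}\omega|s|$. Note that $\varrho/q\ge K^{1/20}/2$, which is much larger than $T$.

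Every $x$ within distance $3T$ of the curve therefore has a unique nearest point $\gamma(s)$. Indeed, the parameters of two nearest points would differ by at most $24T$ modulo $N$, and the squared distance is strictly convex on such an interval because $\alpha T=o(1)$.

Write $y:=x-\gamma(s)$, $\mathsf t:=\gamma'(s)$, and $W:=\sqrt{1+\|y\|^2}$. Implicit differentiation gives
$$\nabla s=\frac{\mathsf t}{1-y^\top\gamma''(s)}=\mathsf t+o(1),\qquad\nabla W=\frac yW\perp\mathsf t,\qquad\|\nabla^2W\|\le\frac4W.$$

**The loss and the covariance.** Let $\chi$ be a smooth cutoff equal to $1$ on $[0,3/2]$ and to $0$ on $[2,\infty)$. Define
$$F:=\chi(\|y\|/T)\,(\psi(s)+W),\qquad\mu:=\nabla F,\qquad f_0(\theta):=\frac\alpha HF\Big(\frac{H\theta}\alpha\Big),$$
with $F:=0$ away from the curve. Then $f_0\ge0$ is supported in $\{\|\theta\|<1/2\}$.

Let $\tilde{\mathsf t}$ be $\mathsf t$ with the sign of its second $\mathbb C^3$ component reversed. Thus, $\tilde{\mathsf t}\perp\mathsf t$, and $\mathsf t\mathsf t^\top-\tilde{\mathsf t}\tilde{\mathsf t}^\top$ has zero diagonal. Put
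$$\Sigma:=(H^2-\varsigma^2)I-\mu\mu^\top-\Lambda(\mathsf t\mathsf t^\top-\tilde{\mathsf t}\tilde{\mathsf t}^\top).$$
Here $\Lambda:=H^2-\varsigma^2-(\mathsf t^\top\mu)^2-\vartheta(s)^2$ if $\|y\|\le T$, and the last term is omitted elsewhere.

For $\|y\|\le T$ and $z\perp\mathsf t$, the quadratic form of $\Sigma$ at $t\mathsf t+z$ is at least
$$\vartheta(s)^2t^2-2G_0^2|t|\|z\|+(H^2-1-G_0^2)\|z\|^2.$$
For large $H$, we therefore have $cI\preceq\Sigma\preceq2H^2I$ everywhere and
$$\mathsf t^\top\Sigma\mathsf t=\vartheta(s)^2,\qquad\Sigma\succeq\tfrac12\vartheta(s)^2I\qquad(\|y\|\le T).\tag{A.9}$$
We start the model run (A.5) at $x_0=\gamma(0)$. The choice of $\Sigma$ ensures that
$$\mathbb E[g_{k,i}^2\mid\mathcal F_k]=H^2\qquad(k\ge2).\tag{A.10}$$

**The reference chain.** A state is $X=(s,y,p)$, where $s\in\mathbb R$, $y\perp\gamma'(s)$, $\|y\|\le T+2B$, and $\|p\|\le2B$. Its position is $x=\gamma(s)+y$. Let $[s]$ be the nearest integer to $s$, with ties rounded up, and put $X_j^\circ:=(j,0,-\gamma'(j))$.

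If $\|y\|\le T$, the kernel $P$ takes the step
$$p'=\beta p+(1-\beta)g,\qquad x'=x-p',\qquad g=\mu+\Sigma^{1/2}Z+\nu,\tag{A.11}$$
following $s$ continuously along the segment. If $\|y\|>T$, it resets to $X^\circ_{[s]+1}$.

The rotation taking $\gamma(s)$ to $\gamma(s+1)$ induces a shift of the state space that commutes with $P$. We call a function *invariant* if this shift preserves it. Finally, define the *locked set*
$$\mathcal L:=\{X:\ \|(s-[s],\,-p^\top\mathsf t-1)\|_*\le a\}.$$

**Lemma A.7.** *There are constants $c_0>0$, $\varepsilon_*\in(0,1]$, and $\lambda<1$ such that $V:=\exp\big(c_0(W-\beta'p^\top\nabla W)\big)$ and $P$ satisfy the following.*

*(i) $V(X')\le CV(X)$ and $\mathbb E\,V(X')^4\le\lambda V(X)^4+C$.*

*(ii) If $X\in\mathcal L$ and $\|\nu\|\le r_0$, then $X'\in\mathcal L$ and $[s']=[s]+1$.*

*(iii) Modulo the shift, $P$ has a stationary law $\pi$ with $\pi V\le C$. Every invariant $\phi$ with $|\phi|\le1$ satisfies $|P^j\phi-\pi\phi|\le C\lambda^jV$.*

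*Parts (i) and (ii) remain true if $g$ in (A.11) is perturbed by at most $\varepsilon_*$.*

*Proof.* (i) A reset leads to a state with bounded $V$. In any other step, Taylor's formula shows that $W-\beta'p^\top\nabla W$ changes by $-g^\top\nabla W+O(1/W)$. This increment is bounded. Its mean is at most $-\|\nabla W\|^2+\varepsilon_*+C/W$, which is at most $-1/2$ for large $W$. Expanding the exponential proves (i) for small $c_0$.

(ii) The claim is clear for a reset. Otherwise, (A.9) and (A.11) give
$$(s'-[s]-1,\,-p'^\top\mathsf t'-1)=\mathsf A(s-[s],\,-p^\top\mathsf t-1)+\text{error}.$$
Each component of the error is at most $\vartheta_0\sup\|Z\|+r_0+\varepsilon_*+o(1)$. Since $\mathsf A$ is a strict contraction, small $\vartheta_0$ and $\varepsilon_*$ suffice.

(iii) We use Harris' theorem in the following form [22, Theorems 1.2 and 1.3]. Suppose that a kernel $\mathsf P$ satisfies $\mathsf PV\le\lambda_0V+C_1$ with $\lambda_0<1$. Suppose also that $\mathsf P(X,\cdot)\ge c_1\mathfrak m$ on $\{V\le R\}$, where $\mathfrak m$ is a probability measure and $R>2C_1/(1-\lambda_0)$. Then $\mathsf P$ has a unique stationary law, and $\mathsf P^j(X,\cdot)$ is within total variation distance $C\lambda^j(1+V(X))$ of it. The constants $C$ and $\lambda<1$ depend only on $\lambda_0,C_1,c_1,R$.

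By (i) and Jensen's inequality, all powers of $P$ satisfy the drift condition with common constants. Also, $V\ge c$. It remains to minorize a fixed power of $P$ on a given sublevel set of $V$, uniformly in the parameters.

By shifting, assume that $s\in[0,1]$. Use Cartesian coordinates centered at $\gamma(0)$, with first axis $\gamma'(0)$. On bounded sets, (A.11) converges uniformly as $K\to\infty$ to the flat system with $x=(s,y)$ and $\mu=(\psi'(s),y/W)$. Regard the noise as a control, and call it admissible if its norm is less than $r_Z\vartheta(s)$. By (A.7) and (A.9), the actual noise has density at least $c$ on the ball of radius $2r_Z\vartheta(s)$.

We claim that finitely many admissible controls, followed by zero controls, make any state of the flat system converge to $X_0^\circ$ modulo the shift.

In the $y$ directions we use no control. Since $\nabla W$ is $1$-Lipschitz, $W+\beta'\|p_\perp\|^2/2$ decreases by at least $\|p_\perp'\|^2/2$ in each step. Hence, $p_\perp\to0$, and then $y\to0$.

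In the $s$ direction, first wait until the speed is at most $\max|\psi'|+1$. Then there are two cases.

- Suppose that $s$ stays within $2a$ of $\mathbb Z$ forever under zero control. The forward velocity is then eventually within $3a$ of $1$.
- Otherwise, $s$ reaches a point where $\vartheta=\vartheta_1$. For large $\vartheta_1$, we can choose the next velocity freely in $[-2,2]$. Move to a point of $2a+\mathbb Z$, and then take a step of length $1$.

In both cases, the deviation from the locked motion has $\|\cdot\|_*$ norm below $1/4$. From then on, $\mathsf A$ contracts it to zero. This proves the claim.

The limit is stable under zero control. By compactness, finitely many control sequences of a common length bring the whole sublevel set into any prescribed neighborhood of $X^\circ_0$. By continuity and the density bound, the actual chain reaches that neighborhood at that time with probability at least $c$, provided that $K$ is large.

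The state two steps later is an affine function of the next two gradients, with a fixed invertible linear part. Their joint density is bounded below near $(-\mathsf t,-\mathsf t)$. If the neighborhood is small enough, the resulting laws therefore dominate a fixed multiple of Lebesgue measure on a common ball of fixed radius, modulo the shift. This is the required minorization. ∎

We now compare Adam with the reference chain. Let $X_k$ be the state with position $x_k=H\theta_k/\alpha$ and $p_k=Hu_{k-1}$. Put $\varepsilon_k:=C_2(\|\hat v_{k-1}-H^2\|_\infty+w_k)$, where $C_2$ is a large constant. Let $\tau$ be the first $k\ge n$ with $\|y_k\|>T$ or $\varepsilon_k>\varepsilon_*$, and put $I_k:=1_{\{\tau>k\}}$.

**Lemma A.8.** *We have $\mathbb P(\tau\le K+1)\le K^{-10}$. For $k_1:=\lceil K^{1/4}\rceil\le k\le K+1$, the following hold.*

*(i) $\mathbb E[I_kV(X_k)^4]\le C$. If $\phi$ is invariant, $A$ is $\mathcal F_{k-n}$-measurable, and $|\phi|,|A|\le1$, then*
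$$|\mathbb E[I_kA(\phi(X_k)-\pi\phi)]|\le Cn/\sqrt k.$$

*(ii) The stationary mean increment $\mathsf v$ of $s$ satisfies $|\mathsf v-1|\le C\eta^8$, and*
$$\mathbb E[I_k|s_k-\mathsf vk|]\le C\eta^2\sqrt K.$$

*Proof.* By (A.10), $\hat v_k-H^2$ is a weighted sum of bounded martingale differences, up to an error $O(w_k)$ from the first two steps. Lemma A.1(i) and Azuma's inequality give
$$\mathbb E\varepsilon_k^2\le C/k,\qquad\mathbb P(\varepsilon_k>\varepsilon_*)\le Ce^{-ck}\qquad(n\le k\le K+1).$$

On $\{\tau>k\}$, Lemma A.1(iv) shows that Adam takes the step (A.11) with $g$ replaced by $\Psi(g)$, where $\sqrt d\operatorname{dev}(\Psi)\le\varepsilon_k$. The Fisher information of $g$ is at most that of $\Sigma^{1/2}Z$, which is bounded independently of $b$. By Lemma A.2,
$$\operatorname{Hel}\big(\operatorname{Law}(X_{k+1}\mid\mathcal F_k),\,P(X_k,\cdot)\big)\le C\varepsilon_k.\tag{A.12}$$

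Lemma A.1(ii) bounds the distance traveled by time $n$ by $Cn^{3/2}=o(T)$. Lemma A.7(i) then gives
$$\mathbb E[I_kV(X_{k+1})^4]\le\lambda^{k-n}e^{Cn^{3/2}}+C.$$
Consequently,
$$\mathbb P(\tau\le K+1)\le CK\big(e^{Cn^{3/2}-cT}+e^{-cn}\big)\le K^{-10},$$
and the moment bound in (i) holds for all $k\ge k_1-n$. For the rest of (i), telescope $\mathbb E[I_jA\,P^{k-j}\phi(X_j)]$ over $k-n\le j\le k$. Use (A.12) at each step and Lemma A.7(iii) at $j=k-n$.

To prove (ii), define the bounded invariant function $\Delta(X):=\int([s']-[s]-1)\,P(X,dX')$. Then $\mathsf v=1+\pi\Delta$. Starting from $X_0^\circ$, (A.7) and Lemma A.7 give $\pi(\mathcal L^c)\le j\eta^{16}+C\lambda^j$ for every $j$. Taking $j=\lceil\eta^{-8}\rceil$ yields
$$\pi(\mathcal L^c)+|\pi\Delta|\le C\eta^8.$$
Since $\eta^8\ge K^{-1/20}$, part (i) also gives
$$\mathbb P(\tau>k,\ X_k\notin\mathcal L)\le C\eta^8\qquad(k\ge k_1).\tag{A.13}$$

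Let $h:=\sum_{j\ge0}(P^j\Delta-\pi\Delta)$, so that $|h|\le CV$ and $h-Ph=\Delta-\pi\Delta$. On $\mathcal L$, the $j$th term is bounded both by $C(j+1)\eta^8$ and by $C\lambda^jV$. Taking the geometric mean gives $|h|\le C\eta^4V$ there.

The function
$$\Xi(X,X'):=[s']+h(X')-[s]-h(X)-\mathsf v$$
has mean zero under $P(X,\cdot)$. For a step of either Adam or the reference chain,
$$|\Xi|\le CV(X)\big(\eta^4+1_{\{X\notin\mathcal L\}}+1_{\{\|\nu\|>r_0\}}\big).$$
By Hölder's inequality and (A.13), $\|I_j\Xi(X_j,X')\|_2\le C\eta^2$ for both kinds of step and all $j\ge k_1$.

By (A.1) and (A.12), the conditional mean of $I_j\Xi(X_j,X_{j+1})$ given $\mathcal F_j$ has $L^1$ norm at most $C\eta^2/\sqrt j$. After these means are subtracted, the terms are orthogonal. Therefore,
$$\mathbb E\Big|\sum_{j=k_1}^{k-1}I_j\Xi(X_j,X_{j+1})\Big|\le C\eta^2\sqrt K.$$
The sum telescopes on $\{\tau>k\}$. The values of $h$ at its ends have bounded expectation, and $|s_{k_1}|+k_1\le CK^{1/4}\le C\eta^2\sqrt K$. This proves (ii). ∎

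**Lemma A.9.** *For every $\alpha\in(0,1]$, there are a model run with $f_0\ge0$ and a zero $\theta^\star$ of $f_0$ such that $D_K(\theta^\star)\le C$ and*
$$\min\big\{\mathcal M_K(\theta^\star),\ \mathbb E[g_K^\top(\theta_K-\theta^\star)]\big\}\ge\begin{cases}c\,(\alpha+1/Q),&\alpha\le K^{-1/5},\\ c\,\alpha,&\alpha>K^{-1/5}.\end{cases}$$

*Proof.* First let $\alpha\le K^{-1/5}$. Before time $\tau$, the iterates lie in the unit ball. Lemma A.1(ii) always gives $\|\theta_j\|\le CK^{3/2}$ for $j\le K+1$. The event $\{\tau\le K+1\}$ thus contributes $O(1/K)$ to the measures and to the fourth moments.

Let $p^{(1)}$ be the first complex coordinate of $p$. Consider the bounded invariant functions
$$\phi_1:=e^{-i\omega s}p^{(1)},\qquad\phi_2:=\alpha\,p^\top(x+p).$$
The functions $\|x\|^2$ and $\phi_0:=e^{-i\omega s}x^{(1)}=\varrho+O(T)$ are also invariant. Except at a reset,
$$\phi_1(X')=e^{-i\omega(s'-s)}\phi_0(X)-\phi_0(X'),\qquad\phi_2(X')=\tfrac\alpha2\big(\|x\|^2-\|x'\|^2+\|p'\|^2\big).$$
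At a reset, these identities fail by $O(T^2)$, and resets have stationary probability at most $Ce^{-cT}$. Also, $\pi\|p\|^2\ge c$ by (A.9). Taking stationary expectations and using $\varrho\omega=1/Q$, we obtain
$$\pi\phi_1=-i\mathsf v/Q+O(\omega T+1/K),\qquad\pi\phi_2\ge c\alpha-O(1/K).$$

Put $z:=\mathbb E[I_{K-n}e^{i\omega s_{K-n}}]$. Lemma A.8(ii) and (A.8) give $|z|\ge1-C\eta$. We fix $\eta_*$ so small that $|z|\ge1/2$ and $\mathsf v\ge1/2$.

On $\{\tau>k+1\}$, we have $m_k=p_{k+1}+O(\varepsilon_{k+1})$ and $p_{k+1}^\top\theta_k=\phi_2(X_{k+1})/H$. For $k\in\{K-1,K\}$, we also have $|s_{k+1}-s_{K-n}|\le Cn$. Lemma A.8(i) therefore gives, for both values of $k$,
$$\mathbb E[m_k^\top\theta_k]=\frac{\pi\phi_2}H+O\Big(\frac n{\sqrt K}\Big),\qquad\mathbb E[m_k^{(1)}]=z\,\pi\phi_1+O\Big(n\omega+\frac n{\sqrt K}\Big).$$
All error terms above are $O(T/(\eta\sqrt K))$, which is $o(1/Q)$ by (A.8).

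Let $\theta^\star$ be the unit vector whose first complex coordinate is $-z\pi\phi_1/|z\pi\phi_1|$. It is a zero of $f_0$, and
$$\mathcal M_k(\theta^\star)=\pi\phi_2/H+|z\,\pi\phi_1|+o(1/Q)\qquad(k=K-1,K).$$
The main term is independent of $k$ and is at least $c(\alpha+1/Q)$. By Lemma A.1(iii),
$$(1-\beta)\,\mathbb E[g_K^\top(\theta_K-\theta^\star)]\ge\mathcal M_K(\theta^\star)-\beta\mathcal M_{K-1}(\theta^\star).\tag{A.14}$$
This proves the first case.

Now let $\alpha>K^{-1/5}$. Replace the curve by the origin, that is, take
$$y:=x,\qquad F:=W-1,\qquad\Sigma:=(H^2-\varsigma^2)I-\mu\mu^\top,\qquad\theta_0:=\theta^\star:=0,$$
and let resets lead to $(x,p)=(0,0)$. There is no variable $s$ and no curvature, so $\alpha$ need not be small. Deleting the parts that concern $s$ from the preceding proofs gives Lemma A.7(i) and (iii), the bound on $\tau$, and Lemma A.8(i).

The moment bound gives $D_K(0)\le C$. Now $|\phi_2|\le CT$, and the same stationary identity gives $\pi\phi_2\ge c\alpha-O(1/K)$. Hence,
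$$\mathcal M_k(0)=\pi\phi_2/H+O(nT/\sqrt K)\qquad(k=K-1,K).$$
The error is $o(\alpha)$, and (A.14) completes the proof. ∎

### A.2 Proof of Theorem 3.1

*Proof.* In this proof, constants $C$ depend only on $\beta$, and $n$ is a large multiple of $4$. Let $\sigma_k$, $k\in\mathbb Z$, run cyclically through $(1,1),(-1,1),(-1,-1),(1,-1)$, keeping each value for $n$ steps. Arrange that $\sigma_k=\sigma_0$ for $-n/2\le k<n/2$. Put
$$\bar m_k:=(1-\beta)\sum_{j\ge0}\beta^j\sigma_{k-j},\qquad x_0:=0,\qquad x_{k+1}:=x_k-\bar m_k.$$
The sequence $x_k$ has period $4n$, and $\|x_k\|_\infty\le2n$.

We first show that $\|x_k-x_j\|_\infty\ge1/2$ for $0<k-j\le2n$. If $k-j\le n/2$, then one coordinate of $\sigma_i$ is constant on $[j-n/4,k)$. On $[j,k)$, that coordinate of $\bar m_i$ has constant sign and modulus at least $1-2\beta^{n/4}\ge1/2$. If $k-j>n/2$, then $\|\sum_{i=j}^{k-1}\sigma_i\|_\infty\ge n/2$, and this sum differs from $x_j-x_k$ by at most $2\beta'$ in each coordinate.

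Let $\chi$ be a smooth cutoff equal to $1$ on $[-1/8,1/8]^2$ and supported in $(-1/4,1/4)^2$. For small $\kappa>0$, define $f(\theta):=\alpha F(\theta/\alpha)$, where
$$F(x):=\sum_{j=0}^{4n-1}\chi(x-x_j)\Big(1+\sigma_j^\top(x-x_j)+\frac\kappa2\|x-x_j\|^2\Big).$$
The supports are disjoint and each summand is nonnegative, so $f\ge0$ and $\nabla f$ is bounded by an absolute constant.

Set $r_1:=\kappa^2$ and $e_j:=\theta_j/\alpha-x_j$. Assume inductively that $\|e_j\|_\infty\le1/8$ for $j\le k$, and fix a coordinate. Then $g_j=\sigma_j+\kappa e_j+O(\kappa^2)$. Hence, $\hat v_j^{-1/2}=1+\lambda_j$, where
$$|\lambda_j|\le C\kappa,\qquad|\lambda_j-\lambda_{j-1}|\le C\kappa w_j.$$

The bias-corrected average of $\sigma_0,\dots,\sigma_j$ is $\bar m_j+\tau_j$. Here $|\tau_j|\le2\beta^{j+1}$ for all $j$, and $|\tau_j|\le2\beta^{j+1+n/2}$ for $j<n/2$. Thus, $\tau:=\sum_j|\tau_j|\le C\beta^{n/2}$.

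It follows that $|e_{j+1}-e_j|\le C(\kappa+\tau)$, so the bias-corrected average of $e_0,\dots,e_j$ is $e_j+O(\kappa+\tau)$. Substituting into the update gives
$$e_{j+1}=(1-\kappa)e_j-\lambda_j\bar m_j+O\big(|\tau_j|+\kappa(\kappa+\tau)\big).$$
Unroll this recursion and sum by parts, using $\bar m_j=x_j-x_{j+1}$. We obtain
$$|e_{k+1}|\le C\tau+Cn\Big(\kappa+\kappa\sum_{j\le k}(1-\kappa)^{k-j}w_j\Big)\le C\beta^{n/2}+Cn(\sqrt\kappa+1-\beta_2).$$
The last step uses Lemma A.1(i) and the Cauchy–Schwarz inequality. Choose $n$ large, and then $\kappa$ and $1-\bar\beta_2$ small. The right side is then at most $1/8$, which closes the induction.

Put $\theta_k^\star:=-\sigma_k$. For small $\alpha_1$, this is a zero of $f$, and the iterates are $O(n\alpha)$. Since $\sigma_k^\top\sigma_{k-j}\ge0$ for $j\le n$, we have $\sigma_k^\top\bar m_k\ge2(1-\beta)-2\beta^n$. Finally,
$$m_k=(1-\beta^{k+1})(\bar m_k+O(\kappa+\tau)),\qquad\nabla f(\theta_k)=\sigma_k+O(\kappa).$$
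Both asserted inequalities follow. ∎

### A.3 Proof of Theorem 3.2

*Proof.* Write $D:=D_k(\theta)$. If $L=1/w_k<C_0b^2$, both assertions follow from the Cauchy–Schwarz bound $BD\le B(\alpha+D^2/\alpha)$.

Otherwise, use the notation of Section A.1.2. Expanding $\Phi_{l+1}$ gives
$$\hat m_l^\top(\theta_l-\theta)=\frac{\Phi_l-\Phi_{l+1}}{2\alpha}+\frac1{2\alpha}\sum_i\big(\sqrt{\hat v_{l,i}}-\sqrt{\hat v_{l-1,i}}\big)(\theta_l-\theta)_i^2+\frac\alpha2\hat m_l^\top u_l.\tag{A.15}$$
On $E$, (A.2) gives $\|u_l\|\le C\sqrt b$ and $\|\sqrt{\hat v_l}-\sqrt{\hat v_{l-1}}\|_\infty\le C\sqrt b/L$. Lemma A.5 now yields
$$|\mathbb E[1_E\,m_l^\top(\theta_l-\theta)]|\le C\sqrt b\,\alpha+\frac{e^{Cb}D^2}{\alpha\sqrt L}\qquad(l=k-1,k).$$
By Lemma A.1(iii) and unbiasedness, a bound of the same form holds for $\mathbb E[1_E\nabla f(\theta_k)^\top(\theta_k-\theta)]$.

The event $E^c$ contributes at most
$$BD\,\mathbb P(E^c)^{1/2}\le\frac{CbD}{\sqrt L}\le C\alpha+\frac{Cb^2D^2}{\alpha L}$$
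to each measure. This proves the first assertion.

For the second, sum (A.15) on $E$ over $j_0\le l\le k$. The first term telescopes, so Lemma A.5 is not needed. Replacing $\hat m_l$ by $m_l$ changes the average by $O(D/L)$, and $E^c$ again contributes $O(bD/\sqrt L)$. Summing Lemma A.1(iii) transfers the bound to $\mathcal G_l$. ∎

### A.4 Proof of Theorem 3.3

*Proof.* Take $G$ and $\xi$ from Section A.1.4. Conditions (A1) and (N1) are immediate. Since $\sqrt{12}<4$, the density of $\nabla f(\theta)+\xi$ is uniformly bounded below on $[-1,1]^{12}$. This proves (i).

For (ii), first suppose that $b\ge\log K$ and $\alpha\le\alpha_1$. Let $f$ be the sum of six copies of the loss in Theorem 3.1, one on each coordinate pair, and let $\theta^\star$ consist of six copies of $\theta_K^\star$. By (A.7), the noise is at most $r_1$ in all steps $j\le K$, except with probability $(K+1)K^{-16}$. By Lemma A.1(ii), the exceptional event contributes $o(1)$ to the measures and to the fourth moments. Hence, both measures are at least $c$, and $D_K(\theta^\star)\le C$.

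In every other case, apply Lemma A.6 to the model run of Lemma A.9. By Lemma A.1(ii), the quantities
$$m_K^\top(\theta_K-\theta^\star),\qquad g_K^\top(\theta_K-\theta^\star),\qquad\|\theta_j-\theta^\star\|^4\quad(j\le K+1)$$
are bounded functions of $(g_0,\dots,g_K)$. We therefore obtain a smooth $f\ge0$ with $f(\theta^\star)=0$ and $\|\nabla f\|\le G$, for which the conclusions of Lemma A.9 hold with the oracle $\nabla f+\xi$ and adjusted constants. Unbiasedness gives $\mathbb E[g_K^\top(\theta_K-\theta^\star)]=\mathcal G_K(\theta^\star)$.

It remains to compare these bounds with the asserted one.

- If $\alpha>\alpha_1$, then $c\alpha$ is bounded below by a positive constant.
- If $b<\log K$ and $\alpha>K^{-1/5}$, then $e^{b/160}/(\alpha\sqrt K)\le\alpha$, so the bound $c\alpha$ suffices.
- If $b<\log K$ and $\alpha\le K^{-1/5}$, then $\eta\le e^{-b/160}$. By (A.8),
$$\alpha+\frac1Q\ge c\min\Big\{1,\ \alpha+\frac{e^{b/160}}{\alpha\sqrt K}\Big\}.\qquad∎$$

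### A.5 Proof of Corollary 3.1

*Proof.* The lower bound follows from Theorem 3.3 and $\alpha+e^{cb}/(\alpha\sqrt K)\ge2e^{cb/2}K^{-1/4}$. The upper bound follows from Theorem 3.2 with $\alpha=K^{-1/4}$ and from the Cauchy–Schwarz bound $BD$. ∎
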